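# Apple Tasting from Random Draws: An Equivalence with the Standard Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In apple tasting, a learner accepts or rejects instances one at a time and sees the labels only of those it accepts. The main theorem of Helmbold, Littlestone and Long shows that, when an adversary picks the instances, this problem is equivalent to standard on-line learning with false acceptances and false rejections counted separately. They left open the case of independent draws from an unknown distribution. We extend their theorem to that case, showing that

- the standard model trade-off between the two error probabilities determines the optimal number of apple tasting mistakes, within a constant factor for polynomial rates and within an unavoidable logarithmic factor in general,
- the cost of the best trade-off is given, within a constant factor, by a combinatorial dimension, and
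- for every class, the optimal number of mistakes in $T$ trials is $\Theta(1)$, $\Theta(\log T)$, $\Theta(\sqrt T)$ or $T/2$.

In the square-root case, the optimum lies between $(1/\sqrt2-o(1))\sqrt{\kappa T}$ and $(2+o(1))\sqrt{\kappa T}$, for a parameter $\kappa$ that can be arbitrarily smaller than the VC-dimension.

## 1 Introduction

A buyer inspects apples as they come off a truck and must decide on the spot whether to taste each one. Tasting a bad apple is a mistake, and so is passing over a good one, but only the first kind of mistake is ever noticed. Helmbold, Littlestone and Long [HLL00] formalized this as the *apple tasting model*. The good instances are specified by a hidden member of a known class $\mathcal F$, and the learner tries to minimize its expected number of mistakes in $T$ trials. In the *standard model*, by contrast, every label is revealed.

The main result of [HLL00] relates the two models when an adversary selects the instances. A standard model algorithm making at most $M_+$ false positives and $M_-$ false negatives yields an apple tasting algorithm making at most $M_++2\sqrt{TM_-}$ expected mistakes. A second transformation goes the other way, and the round trip loses a factor of at most nine [HLL00, Theorem 12].

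Much less was obtained for independent draws from an unknown distribution. There the transformation of [HLL00] accepts an initial sample and then freezes a hypothesis. If the standard model algorithm has false positive and false negative probabilities $e_+$ and $e_-$ on trial $m$, the cost is at most

$$m+T(e_++e_-).$$

This gives $2\sqrt{dT}$ for classes of VC-dimension $d$ [HLL00, Theorem 40]. An algorithm with no false negatives can also be used unchanged. How far the trade-offs between these extremes can be exploited is posed as an open problem in Sections 6 and 7 of [HLL00]. The obstacle is that a learner which chooses what to taste no longer holds an independent sample from the distribution.

We show that $e_+$ can be dropped from the expression above, provided it is at most $1/4$, and that the resulting quantity governs apple tasting. Define the *standard cost* of $\mathcal F$ by

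$$\mathrm{SC}(\mathcal F,T)=\inf\{m+Te_-\ :\ e_+\le 1/4\},$$

where the infimum is over standard model algorithms and trials $m$. Let $\mathrm{RALC}(\mathcal F,T)$ be the optimal expected number of apple tasting mistakes under random draws. Our main result (Theorem 5) is that, for an absolute constant $C$, every class with at least two members, and every $T$,

$$\frac1{32}\mathrm{SC}(\mathcal F,T)\ \le\ \mathrm{RALC}(\mathcal F,T)\ \le\ C\sum_{j=0}^{\lfloor\log_2T\rfloor}\mathrm{SC}(\mathcal F,T/2^j).$$

For bounds that grow as a power of $T$ the sum is geometric, so only a constant factor is lost (Corollary 7). For every class whose apple tasting complexity is not $O(\log T)$, the two quantities eventually agree within absolute constant factors (Corollary 15). In general the sum can exceed its first term by a logarithmic factor. This gap cannot be closed using the standard cost alone, because both ends are attained by classes with the same standard cost up to constants (Theorem 8).

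As an example, let the domain consist of $d+1$ disjoint real lines. On each of the first $d$ the good instances form an initial segment, and on the last exactly one point is good. Against an adversary nothing beats coin flipping. For random draws the earlier transformation gives $2\sqrt{(d+1)T}$. Now consider the standard model algorithm that, when in doubt, accepts on the first $d$ lines and rejects on the last. It has $e_+\le d/m$ and $e_-\le1/m$. From these two inequalities alone, whatever the class, our theorem gives $O(d\log T+\sqrt T)$ mistakes.

Several later papers have developed the adversarial theory. Raman, Subedi, Raman and Tewari [RSRT24] proved that the possible rates are $\Theta(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$, and expressed the coefficient of $\sqrt T$ through the effective width. Chase and Mehalel [CM25] treated deterministic learners. These bounds are trivial for classes of infinite Littlestone dimension, such as halfspaces. Devale, Phillips and Ramaswami [DPR26] let the learner choose the order of a known set of instances. They obtain four regimes, separated in part by the VC-dimension and by Hanneke's $\emptyset$-centered star number [Han24]. Those two parameters also separate regimes in our Theorem 13, although the models differ. Their bound in the square-root regime depends on the VC-dimension. For random draws, learning with strictly one-sided error was studied by Kivinen [Kiv95], among others.

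Section 2 fixes notation and Section 3 gives the transformations. Section 4 proves the equivalence, and Section 5 determines the growth rate for every class. Section 6 gives applications, including tight bounds for sparse halfspaces. Our results concern mistakes rather than running time, and we have not optimized the constants.

## 2 Preliminaries

Let $X$ be a set. We identify a function $f:X\to\{0,1\}$ with its set of *good* instances $f^{-1}(1)$; the other instances are *bad*. Throughout, $\mathcal F$ is a class of at least two such functions. To avoid questions of measurability, distributions have countable support. All our lower bounds use finite supports.

The instances $x_1,x_2,\ldots$ are drawn independently from an unknown distribution $D$ and labeled by an unknown $f\in\mathcal F$. Algorithms may be randomized, and are defined on all labeled sequences, whether or not these are consistent with $\mathcal F$. Accepting a bad instance is a *false positive*, and rejecting a good one is a *false negative*. As in [HLL00],

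$$\mathrm{RALC}(\mathcal F,T)=\inf_A\ \sup_{D,\,f\in\mathcal F}\ \mathbf E(\text{mistakes of }A\text{ in }T\text{ trials}),$$

where $A$ ranges over apple tasting algorithms and may depend on $T$. Since $|\mathcal F|\ge2$, this is at least $1/2$.

For a standard model algorithm $B$, let $e_+(B,m)$ be the supremum over $D$ and $f\in\mathcal F$ of the probability of a false positive on trial $m$. Define $e_-(B,m)$ likewise for false negatives. For real $\tau\ge1$, let

$$\mathrm{SC}(\mathcal F,\tau)=\inf\{m+\tau\, e_-(B,m)\ :\ e_+(B,m)\le1/4\}.$$

This is nondecreasing in $\tau$. It lies between $1$ and $1+\tau$, since $B$ may always reject.

For finite $Z\subseteq X$, the *traces* on $Z$ are the members of $\mathcal F|_Z=\{f\cap Z:f\in\mathcal F\}$. A tuple $(z_1,\ldots,z_k)$ of distinct points is *cut out of* $Z$ if $\{z_1,\ldots,z_k\}$ is a trace on $Z$. Let $N_k(Z)$ be the number of such tuples, and let $N_k(n)=\max_{|Z|\le n}N_k(Z)$. Call $Z$ *$k$-dense* if

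$$1\le k\le |Z|/20\qquad\text{and}\qquad N_k(Z)\ge(|Z|/2)^k .$$

The *sparse dimension* of $\mathcal F$ at horizon $\tau$ is

$$\mathrm{SD}(\mathcal F,\tau)=\max\{|Z|\ :\ Z\text{ is }k\text{-dense for some }k\ge|Z|^2/\tau\},$$

with value $1$ if there is no such $Z$. It is nondecreasing in $\tau$, and it is finite because any such $Z$ has at most $\tau/20$ points. A shattered set whose size $n$ is a positive multiple of $20$ is $(n/20)$-dense. Hence

$$\mathrm{SD}(\mathcal F,\tau)=\Omega(\min\{d,\tau\})\quad\text{if }\mathcal F\text{ shatters }d\text{ points.}\tag{1}$$

A class on a finite domain *embeds* in $\mathcal F$ if, after renaming its points, it is contained in some $\mathcal F|_Z$. Lower bounds for it then apply to $\mathcal F$.

## 3 Transformations

### 3.1 From Standard Model Filters to Apple Tasting

Our apple tasting algorithms repeatedly shrink the region they accept. Each step uses a standard model procedure for which *both* errors are small relative to the probability of a bad instance.

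An *$(m,\alpha,\beta)$-filter* for $\mathcal F$ reads labeled random examples up to and including the $m$th bad one, and then outputs a set $H\subseteq X$. For every $f\in\mathcal F$ and every $D$ with $\nu=D(X\setminus f)>0$, it must satisfy

$$\mathbf E\,D(H\setminus f)\le\alpha\nu\qquad\text{and}\qquad\mathbf E\,D(f\setminus H)\le\beta\nu .$$

Filters are chained in the manner of the classifier cascades of Viola and Jones [VJ01]. Sampling within a shrinking region is also familiar from active learning [CAL94].

**Transformation CASCADE.** For $0\le j<J$, let $B_j$ be an $(m_j,\alpha,\beta_j)$-filter. Set $G_0=X$ and proceed in stages $0,\ldots,J$.

- In stage $j$, accept exactly the instances in $G_j$.
- Stage $j<J$ ends once it has produced $m_j$ false positives. Give the examples accepted during the stage to $B_j$, obtain $H_j$, and set $G_{j+1}=G_j\cap H_j$.
- Stage $J$ never ends.

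**Theorem 1.** *The expected number of false positives of CASCADE in $T$ trials is at most $\sum_{j<J}m_j+\alpha^JT$. On each trial, the probability of a false negative is at most $\sum_{j<J}\alpha^j\beta_j$. Consequently*

$$\mathrm{RALC}(\mathcal F,T)\le\sum_{j<J}\left(m_j+\alpha^jT\beta_j\right)+\alpha^JT.$$

**Proof:** Run the algorithm on an infinite sequence of draws. Put $\nu_j=D(G_j\setminus f)$ and $\delta_j=D((f\cap G_j)\setminus G_{j+1})$. If $\nu_j=0$, stage $j$ never ends, and we define all later regions to equal $G_j$.

If $\nu_j>0$ and $j<J$, the stage ends almost surely. Given the history before the stage, its accepted instances are independent draws from $D(\cdot\mid G_j)$, stopped at the $m_j$th bad one. Apply the guarantee of $B_j$ to this distribution and multiply by $D(G_j)$. The conditional expectations of $\nu_{j+1}$ and $\delta_j$ are then at most $\alpha\nu_j$ and $\beta_j\nu_j$. Therefore $\mathbf E\nu_j\le\alpha^j$ and $\mathbf E\delta_j\le\alpha^j\beta_j$.

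Stage $j<J$ has at most $m_j$ false positives. Each instance is independent of the region in force when it arrives. So the probability that a given trial is a false positive in stage $J$ is at most $\mathbf E\nu_J$. Every region contains $G_J$, so the probability that it is a false negative is at most $\mathbf E\,D(f\setminus G_J)=\sum_{j<J}\mathbf E\delta_j$. □

We build filters from the one-inclusion graph of Haussler, Littlestone and Warmuth [HLW94]. Orienting such graphs by deleting vertices of low degree is standard (see, e.g., [BCDMY22]). Here we need separate bounds for the two kinds of error, and these bounds must not depend on the number of good examples, which may be huge.

Fix $n$ and a finite $Y\subseteq X$, and form a bipartite graph $\Gamma_Y$. Its left vertices are the traces $u\in\mathcal F|_Y$ with $|Y\setminus u|\le n$. Its right vertices are separate copies of all the traces. Join left vertex $u$ to right vertex $w$ if $w=u\cup\{z\}$ for some $z\notin u$.

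**Lemma 2.** *Let $1\le k\le a$ be integers with*

$$N_k(n)<a(a-1)\cdots(a-k+1).\tag{2}$$

*Then the edges of $\Gamma_Y$ can be marked "accept" or "reject" so that each left vertex has at most $a-1$ accept edges and each right vertex has at most $k-1$ reject edges.*

**Proof:** Repeat the following operations while either applies.

- Delete a left vertex of current degree less than $a$, marking its remaining edges "accept".
- Delete a right vertex of current degree less than $k$, marking its remaining edges "reject".

If every vertex is deleted, the marking is as required. Otherwise a nonempty graph remains, with left degrees at least $a$ and right degrees at least $k$. We work in that graph.

Fix a left vertex $u_0$ and let $Z=Y\setminus u_0$, so $|Z|\le n$. Call a tuple $(z_1,\ldots,z_r)$ of distinct points *reachable* if some left vertex $u$ has $|u|=|u_0|$ and $u\cap Z=\{z_1,\ldots,z_r\}$. The empty tuple is reachable.

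Take a reachable tuple with $r<k$, witnessed by $u$. Exactly $r$ points of $u_0$ are missing from $u$. Thus at least $a-r$ neighbors of $u$ have the form $w=u\cup\{z\}$ with $z\in Z$. For each of them, $w$ shows that $(z_1,\ldots,z_r,z)$ is cut out of $Z$.

If $r+1<k$, the extended tuple is also reachable. Indeed, $w$ has at least $k$ neighbors, and at most $r+1$ of them are obtained by removing a point of $Z$. Some neighbor is therefore obtained by removing a point of $u_0$, and it is the required witness.

By induction, at least $a(a-1)\cdots(a-k+1)$ tuples of length $k$ are cut out of $Z$. This contradicts (2). □

**Theorem 3.** *If $n\ge3$, $1\le k\le a$, and (2) holds, then $\mathcal F$ has an $\left(n-1,\ \frac{a-1}{n},\ \frac{k-1}{n-2}\right)$-filter.*

**Proof:** For each finite $Y$, fix a marking as in Lemma 2. Given a sample with $m=n-1$ bad examples, decide whether $x\in H$ as follows. If $x$ occurs in the sample, copy its label. Otherwise let $Y$ consist of $x$ and the sample's instances, and let $u$ be the set of the sample's good instances. If only one of $u$ and $u\cup\{x\}$ is a trace on $Y$, follow that trace. If both are traces, they are joined in $\Gamma_Y$ because $|Y\setminus u|\le n$, and we follow the mark on that edge. This rule ignores the order of the sample.

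Let $\nu=D(X\setminus f)$, and condition on the number $P$ of good examples. The bad and good examples are then independent draws from $D(\cdot\mid X\setminus f)$ and $D(\cdot\mid f)$ respectively. We apply the permutation argument of [HLW94] to each kind separately.

First add an independent bad test point. The $n$ bad points are exchangeable, and $Y$ does not depend on which is the test point. A choice of test point causes an error only if that point occurs once and corresponds to an accept edge at the left vertex $f\cap Y$. There are at most $a-1$ such choices. Hence $\mathbf E\,D(H\setminus f)\le\nu(a-1)/n$.

Next assume $\nu<1$, since otherwise there are no false negatives, and add an independent good test point. Among the $P+1$ good points, a choice causes an error only if it occurs once and corresponds to a reject edge at the right vertex $f\cap Y$. Hence

$$\mathbf E\,D(f\setminus H)\le(1-\nu)(k-1)\,\mathbf E\frac1{P+1}.$$

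Since $P$ is negative binomial,

$$\mathbf E\frac1{P+1}=\sum_{p\ge0}\binom{p+m-1}{p}\frac{\nu^m(1-\nu)^p}{p+1}
=\frac{\nu}{(1-\nu)(m-1)}\sum_{p\ge0}\binom{p+m-1}{p+1}\nu^{m-1}(1-\nu)^{p+1}.$$

The last sum is at most $1$, because its terms are negative binomial probabilities with parameter $m-1$. So $\mathbf E\,D(f\setminus H)\le\nu(k-1)/(n-2)$. □

### 3.2 From Apple Tasting to Standard Model Predictions

The adversarial transformation of [HLL00] shows the apple tasting algorithm many copies of an instance and asks whether it accepts any of them. We keep this idea. Consecutive copies do not look like random draws, so we produce the copies by resampling.

**Transformation RESAMPLE.** Let $A$ be an apple tasting algorithm for $T$ trials. Given $x_1,\ldots,x_m$ and the labels of the first $m-1$, predict on $x_m$ as follows.

- Draw $i_1,\ldots,i_T$ independently and uniformly from $\{1,\ldots,m\}$.
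- Run $A$ on $x_{i_1},\ldots,x_{i_T}$, supplying the known labels as feedback.
- If $A$ accepts on a trial with $i_t=m$, stop and accept. If this never happens, reject.

**Theorem 4.** *If $A$ makes at most $R$ expected mistakes for every $D$ and $f\in\mathcal F$, then the resulting algorithm $B$ satisfies*

$$e_+(B,m)\le R/m\qquad\text{and}\qquad e_-(B,m)\le(4m+2R)/T.$$

**Proof:** For the analysis, continue the run to the end using the true label of $x_m$. Given $x_1,\ldots,x_m$, algorithm $A$ sees independent draws from their empirical distribution, so it expects at most $R$ mistakes. Let $M$ count its mistakes on trials with $i_t=m$. By symmetry among the indices, $\mathbf EM\le R/m$.

A false positive of $B$ implies $M\ge1$, which gives the first bound.

By Chebyshev's inequality, index $m$ is drawn fewer than $T/(2m)$ times with probability at most $4m/T$. Outside this event, a false negative of $B$ implies $M\ge T/(2m)$. By Markov's inequality, that has probability at most $2R/T$. □

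## 4 General bounds for random draws

We first state the results of this section, and then give the lemmas and proofs. All implied constants in this section are absolute.

**Theorem 5.** *There is an absolute constant $C$ such that, for every $\mathcal F$ and every positive integer $T$,*

$$\frac1{32}\mathrm{SC}(\mathcal F,T)\le\mathrm{RALC}(\mathcal F,T)\le C\sum_{j=0}^{\lfloor\log_2T\rfloor}\mathrm{SC}(\mathcal F,T/2^j).$$

The standard cost has a combinatorial description.

**Theorem 6.** *For every $\mathcal F$ and $\tau\ge1$,*

$$\frac1{100}\mathrm{SD}(\mathcal F,\tau)\le\mathrm{SC}(\mathcal F,\tau)\le1601\,\mathrm{SD}(\mathcal F,\tau).$$

**Corollary 7.**

1. *With $S=\mathrm{SC}(\mathcal F,T)$, we have $\mathrm{RALC}(\mathcal F,T)=O(S\log(4T/S))$.*
2. *Let $0<\gamma\le1$. If $\mathrm{SC}(\mathcal F,t)\le Kt^\gamma$ for all positive integers $t\le T$, then $\mathrm{RALC}(\mathcal F,T)=O(KT^\gamma/\gamma)$.*
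3. *Let $a\ge1$ and $k\ge0$. If some $B$ has $e_+(B,m)\le a/m$ and $e_-(B,m)\le k/m$ for all $m$, then $\mathrm{RALC}(\mathcal F,T)=O(a\log(2T)+\sqrt{kT})$.*

Both sides of Theorem 5 are attained up to constant factors.

**Theorem 8.** *For all integers $1\le d\le T$ there are finite classes $\mathcal F_1$ and $\mathcal F_2$, both with standard cost $\Theta(\min\{d,\tau\})$ for every $\tau\ge1$, such that*

$$\mathrm{RALC}(\mathcal F_1,T)=\Theta(d)\qquad\text{and}\qquad\mathrm{RALC}(\mathcal F_2,T)=\Theta(d\log(2T/d)).$$

The upper bound of Theorem 5 has two steps. A good standard model algorithm rules out large dense sets, and the absence of large dense sets yields filters. The first step uses the usual exponential change of measure.

**Lemma 9.** *Let $Z$ be $k$-dense, with $|Z|=n$. If $m\le n/100$ and $e_+(B,m)\le1/4$, then $e_-(B,m)\ge k/(10n)$.*

**Proof:** Let $D$ be uniform on $Z$. Independently of the instances and of the coins of $B$, choose a tuple $(z_1,\ldots,z_k)\in Z^k$, and label a point of $Z$ good exactly when it occurs in the tuple. Under the law $P$, the tuple is uniform on $Z^k$. Under the law $Q$, it is uniform on the tuples cut out of $Z$. Density gives $Q\le2^kP$, and under $Q$ the labels always agree with a member of $\mathcal F$.

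Let $Y$ be the set of the first $m-1$ instances. Let $W$ be the set of points of $Z\setminus Y$ that $B$, with its given coins, would reject on trial $m$. Put

$$r=|W|/n,\qquad K=|\{i:z_i\notin Y\}|,\qquad M=|\{i:z_i\in W\}|.$$

Under $P$, condition on the first $m-1$ instances, the coins, and the positions and values of the $z_i$ that lie in $Y$. This determines $W$ and $K$. The other $K$ coordinates are independent and uniform on $Z\setminus Y$, so each lies in $W$ with probability at least $r$. The conditional expectation of $10^{-M}$ is therefore at most $(1-0.9r)^K$. With $\psi(r)=-\ln(1-0.9r)$, this gives

$$\mathbf E_P\exp\big(K\psi(r)-M\ln10\big)\le1.$$

The same expectation under $Q$ is at most $2^k$. By Jensen's inequality,

$$(\ln10)\,\mathbf E_QM\ge\mathbf E_Q\big(K\psi(r)\big)-k\ln2.\tag{3}$$

A point of $Z\setminus W$ is in $Y$, is good, or would be a false positive. Hence $\mathbf E_Qr\ge1-\frac1{100}-\frac1{20}-\frac14=0.69$. Also $\mathbf E_Q(k-K)\le km/n\le k/100$. The function $\psi$ is convex, increasing, and at most $\ln10$ on $[0,1]$, so

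$$\mathbf E_Q\big(K\psi(r)\big)\ge k\,\psi(0.69)-\frac{k\ln10}{100}\ge(0.970-0.024)k.$$

Substituting into (3) gives $\mathbf E_QM\ge k/10$. Under $Q$ the $z_i$ are distinct, so the probability of a false negative on trial $m$ is at least $\mathbf E_QM/n\ge k/(10n)$. □

**Lemma 10.** *Let $s=\mathrm{SD}(\mathcal F,\tau)$. If $\tau\ge1600s$, then $\mathcal F$ has a $(40s-1,\ 21/40,\ 43s/\tau)$-filter.*

**Proof:** Put $n=40s$, $k=\lceil n^2/\tau\rceil$ and $a=20s+k$. Note that $1\le k\le s$.

Suppose $|Z|\le n$ and $N_k(Z)>(20s)^k$. Then $|Z|>20s\ge20k$ and $N_k(Z)\ge(|Z|/2)^k$, so $Z$ is $k$-dense. Also $k\ge|Z|^2/\tau$. This contradicts the definition of $s$.

Thus $N_k(n)\le(20s)^k$, which implies (2). Theorem 3 now applies, with

$$\frac{a-1}n\le\frac{21}{40}\qquad\text{and}\qquad\frac{k-1}{n-2}\le\frac{n^2}{\tau(n-2)}\le\frac{43s}\tau.\qquad\square$$

**Proof of Theorem 6:** Let $s=\mathrm{SD}(\mathcal F,\tau)$. The first inequality is trivial if $s=1$. Otherwise some set of size $s$ is $k$-dense with $k\ge s^2/\tau$. Suppose $e_+(B,m)\le1/4$. Either $m>s/100$, or Lemma 9 gives $\tau e_-(B,m)\ge\tau k/(10s)\ge s/10$. This proves the first inequality.

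The second follows from $\mathrm{SC}(\mathcal F,\tau)\le1+\tau$ if $\tau<1600s$. Otherwise apply CASCADE to three copies of the filter of Lemma 10, and let $m=1200s$. To predict on trial $m$, let $B$ choose $t$ uniformly from $\{1,\ldots,m\}$, run the cascade on the first $t-1$ examples, and accept $x_m$ if it lies in the current region. By Theorem 1,

$$e_+(B,m)\le\frac{120s}m+\left(\frac{21}{40}\right)^3<\frac14\qquad\text{and}\qquad e_-(B,m)\le\frac{129s}\tau.$$

So $\mathrm{SC}(\mathcal F,\tau)\le1329s$ in this case. □

**Proof of Theorem 5:** Suppose $A$ has worst-case expected mistake bound $R$, so $R\ge1/2$. Apply Theorem 4 with $m=\lceil4R\rceil\le6R$. Then $e_+(B,m)\le1/4$, and $\mathrm{SC}(\mathcal F,T)\le5m+2R\le32R$. This proves the lower bound.

For the upper bound, let $\alpha=21/40$, $\tau_j=\alpha^jT$ and $s_j=\mathrm{SD}(\mathcal F,\tau_j)$. Let $J$ be the first index with $\tau_J<1600s_J$. We have $\tau_J\ge1$, because either $J=0$ or $\tau_{J-1}\ge1600$. In stage $j<J$ of CASCADE, use the filter that Lemma 10 provides for $\tau_j$. Theorem 1 gives

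$$\mathrm{RALC}(\mathcal F,T)\le\sum_{j<J}83s_j+1600s_J.$$

Since $\alpha^2<1/2$, we have $1\le\tau_j\le T/2^{\lfloor j/2\rfloor}$ for $j\le J$. By monotonicity,

$$\mathrm{RALC}(\mathcal F,T)\le3200\sum_{j=0}^{\lfloor\log_2T\rfloor}\mathrm{SD}(\mathcal F,T/2^j).\tag{4}$$

Now apply Theorem 6. □

**Proof of Corollary 7:** In each case we bound $\mathrm{SC}(\mathcal F,\tau)$ for $1\le\tau\le T$ and sum over $\tau=T/2^j$. For the first statement, use the bound $\min\{S,2\tau\}$. For the second, use $K\lceil\tau\rceil^\gamma\le2K\tau^\gamma$ and $1-2^{-\gamma}\ge\gamma/2$. For the third, the choice $m=\lceil4a+\sqrt{k\tau}\rceil$ gives the bound $5a+2\sqrt{k\tau}$. □

Theorem 8 needs two standard facts, whose proofs we include. The *one-sided algorithm* accepts $x$ exactly when some member of $\mathcal F$ consistent with the earlier examples contains $x$. Its rejections are always correct, so it runs unchanged with apple tasting feedback [HLL00].

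Let $\mathfrak s$ be the *$\emptyset$-centered star number* of $\mathcal F$ [Han24]. This is the supremum of $|Z|$ over finite sets $Z$ on which the empty set and all singletons are traces. The next lemma is the one-sided form of a known leave-one-out bound (see, e.g., [WHGS22]).

**Lemma 11.** *The one-sided algorithm $B$ has $e_-(B,m)=0$ and $e_+(B,m)\le\mathfrak s/m$.*

**Proof:** Among $x_1,\ldots,x_m$, consider the bad instances that would be accepted given the other $m-1$ examples. Each occurs only once. On the set they form, the empty set and all singletons are traces, so there are at most $\mathfrak s$ of them. The bound follows by exchangeability. □

Let $\mathrm{THR}_{d,N}$ be the class on $\{1,\ldots,d\}\times\{1,\ldots,N\}$ consisting of the sets $\{(i,u):u\le\theta_i\}$, for $\theta\in\{0,\ldots,N\}^d$. Logarithmic lower bounds of the following kind go back to [HLW94].

**Lemma 12.** $\displaystyle\mathrm{RALC}(\mathrm{THR}_{d,N},T)\ge\frac d2\ln\left(1+\frac T{2d}\right)-\frac{T^2}N.$

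**Proof:** First consider a continuous problem with all labels revealed. Independently choose thresholds $\Theta_i$ and positions $U_t$ uniformly from $(0,1]$, and indices $I_t$ uniformly from $\{1,\ldots,d\}$. The instance $(I_t,U_t)$ is good if $U_t\le\Theta_{I_t}$.

Suppose $c$ earlier trials had index $I_t$. Their labels confine $\Theta_{I_t}$ to an interval, on which it is conditionally uniform. The point $U_t$ falls in that interval exactly when it is adjacent to $\Theta_{I_t}$ among $c+2$ exchangeable values, which has probability $2/(c+2)$. Given this event, the two are independent and uniform in the interval, so any prediction errs with probability at least $1/4$.

Since $\mathbf Ec=(t-1)/d$, convexity shows that trial $t$ is a mistake with probability at least $d/(2(t-1+2d))$. These bounds sum to at least $\frac d2\ln(1+\frac T{2d})$.

Now replace $U_t$ and $\Theta_i$ by $\lceil NU_t\rceil$ and $\lceil N\Theta_i\rceil$. The probability that any label changes is at most $T/N$, which affects the expected number of mistakes by at most $T^2/N$. □

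**Proof of Theorem 8:** Take $\mathcal F_1=\mathrm{THR}_{d,1}$ and $\mathcal F_2=\mathrm{THR}_{d,10T^2}$. Both have $\mathfrak s=d$, so by Lemma 11 their standard costs are at most $\min\{4d,1+\tau\}$. Both shatter $d$ points, so (1) and Theorem 6 give matching lower bounds.

The domain of $\mathcal F_1$ has $d$ points, so the one-sided algorithm makes at most $d$ mistakes. Lemma 12 gives the lower bound for $\mathcal F_2$. The remaining two bounds follow from Theorem 5. □

## 5 Growth with the number of trials

We now fix $\mathcal F$ and let $T$ grow. The domain of the class $k\text{-STONS}_n$ of [HLL00] consists of $k$ disjoint blocks of $n$ points. Its members are the sets containing exactly one point of each block. It was used there to prove lower bounds for particular classes. We show that it accounts for the $\sqrt T$ term of every class.

Let $\kappa=\kappa(\mathcal F)$ be the supremum of those $k$ for which $k\text{-STONS}_n$ embeds in $\mathcal F$ for every $n$, with $\kappa=0$ if there is none. Similar patterns define dp-rank in model theory [KOU13].

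For $n\ge2$, one point from each block forms a shattered set. So $\kappa$ is at most the VC-dimension, and it is infinite exactly when the VC-dimension is. Also, $\kappa=0$ exactly when $\mathfrak s<\infty$.

The example of the introduction has VC-dimension $d+1$ but $\kappa=1$. Indeed, a block has at most one point on each of the first $d$ lines, and two different blocks cannot both meet the last line.

As in [HLL00], let $L^0_+$ be the best adversarial bound on false positives among deterministic standard model algorithms that make no false negatives. If $L^0_+$ is finite then $\kappa=0$, so exactly one of the following cases applies to each class.

**Theorem 13.**

1. *If $L^0_+<\infty$, then $\lim_{T\to\infty}\mathrm{RALC}(\mathcal F,T)=L^0_+$.*
2. *If $L^0_+=\infty$ and $\kappa=0$, then $\frac12\ln(1+T/2)\le\mathrm{RALC}(\mathcal F,T)\le\mathfrak s(1+\ln T)$.*
3. *If $1\le\kappa<\infty$, then*
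$$\left(1/\sqrt2-o(1)\right)\sqrt{\kappa T}\le\mathrm{RALC}(\mathcal F,T)\le(2+o(1))\sqrt{\kappa T}.$$
4. *If $\kappa=\infty$, then $\mathrm{RALC}(\mathcal F,T)=T/2$.*

The main point is the upper bound in the third case. It uses a theorem of Erdős.

**Lemma 14 ([Erd64]).** *Fix $k\ge2$ and $\ell\ge1$. A $k$-uniform hypergraph on $n$ vertices with no complete $k$-partite subhypergraph having parts of size $\ell$ has $o(n^k)$ edges, uniformly over such hypergraphs.*

**Proof of Theorem 13:** Call $x_1,\ldots,x_L$ a *chain* if there are $f_0,\ldots,f_L\in\mathcal F$ such that $f_0$ contains none of these points, while for $i\ge1$ the set $f_i$ contains $x_i$ but no earlier point. The false positives of the one-sided algorithm form a chain. So chains of every finite length $L\le L^0_+$ exist.

*Case 1.* An algorithm with no false negatives needs no feedback on rejections, so $\mathrm{RALC}(\mathcal F,T)\le L^0_+$.

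For the converse, take a chain of length $L=L^0_+$ and fix a positive integer $M$. Let $D(x_i)$ be proportional to $\epsilon^i$. Let $E$ be the event that, within $T$ trials, each $x_i$ appears $M$ times before any later point of the chain appears. For small enough $\epsilon$ and all large $T$, we have $\mathbf{Pr}(E)\ge1-1/M$.

Consider an algorithm with expected mistake bound at most $L$. Let $q_i$ be the probability, under $f_0$, that $E$ holds and $x_i$ is never accepted. On this event the run under $f_i$ is identical through the $M$th appearance of $x_i$, so $q_iM\le L$. Under $f_0$ the algorithm therefore expects at least $L(1-(L+1)/M)$ mistakes. Let $M$ grow.

*Case 2.* The upper bound follows by summing Lemma 11 over the trials.

The lower bound uses the Ramsey argument that [LKFS22] gave for the eluder dimension. In a long chain, color each pair $i<j$ according to whether $x_j\in f_i$. A homogeneous set with $x_j\notin f_i$ has at most $\mathfrak s$ points. Hence there are arbitrarily large homogeneous sets with $x_j\in f_i$, and $\mathrm{THR}_{1,N}$ embeds for every $N$. Apply Lemma 12.

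*Case 3, upper bound.* Let $k=\kappa+1$, and choose $\ell$ so that $k\text{-STONS}_\ell$ does not embed. For any finite $Z$, the traces of size $k$ form a hypergraph with no complete $k$-partite subhypergraph having parts of size $\ell$. By Lemma 14, $N_k(n)=o(n^k)$.

Fix $0<\epsilon<1$. There is an $n_0\ge3$ such that, for every $n\ge n_0$, the integer $a=\lceil\epsilon n\rceil$ is at least $k$ and satisfies (2). Theorem 3 then supplies an $(n-1,\epsilon,\kappa/(n-2))$-filter.

Run CASCADE with $J=\lceil\log_{1/\epsilon}T\rceil$, using $n=n_0+\lceil\sqrt{\kappa T\epsilon^j}\rceil$ in stage $j$. Theorem 1 gives

$$\mathrm{RALC}(\mathcal F,T)\le\sum_{j<J}\left(n_0+2\sqrt{\kappa T\epsilon^j}\right)+1\le\frac{2\sqrt{\kappa T}}{1-\sqrt\epsilon}+n_0J+1.$$

Let $T\to\infty$ and then $\epsilon\to0$.

*Case 3, lower bound.* This is the argument of [HLL00, Theorem 43] with different parameters. Let $n=\lfloor(1-\epsilon)\sqrt{2T/\kappa}\rfloor$. Use the uniform distribution on a copy of $\kappa\text{-STONS}_n$ and a uniformly random target in that copy. Each point has expected count at least $n/(2(1-\epsilon)^2)$. By Chernoff and union bounds, with probability $1-o(1)$ every point appears at least $n/2$ times.

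Fix such a sequence, the learner's coins, one block, and the good points of the other blocks. Suppose the learner would accept $j$ distinct points of this block if all feedback within the block were "bad". If the good point is the $i$th of these, the learner makes at least $i-1$ mistakes in the block. If it is none of them, the learner makes at least $j+n/2$. The average is at least

$$\frac1n\left(\frac{j(j-1)}2+(n-j)\left(j+\frac n2\right)\right)=\frac{n^2+j(n-j)-j}{2n}\ge\frac{n-1}2.$$

Summing over the blocks gives $(1-\epsilon-o(1))\sqrt{\kappa T/2}$.

*Case 4.* Coin flipping achieves $T/2$. Uniform distributions on larger and larger shattered sets, with random labels, give lower bounds tending to $T/2$. □

It follows that the constant-factor equivalence of [HLL00] holds for random draws, at large horizons, for every class outside the first two cases.

**Corollary 15.** *There is an absolute constant $C'$ with the following property. If $\mathrm{RALC}(\mathcal F,T)$ is not $O(\log T)$, then for all sufficiently large $T$,*

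$$\frac1{32}\mathrm{SC}(\mathcal F,T)\le\mathrm{RALC}(\mathcal F,T)\le C'\,\mathrm{SC}(\mathcal F,T).$$

**Proof:** The lower bound is Theorem 5. By Theorem 13, $\kappa\ge1$. If $\kappa=\infty$, use (1) and Theorem 6.

Otherwise let $b=\lfloor\sqrt{T/(2\kappa)}\rfloor$, and assume $b\ge20$. Form $Z$ by deleting one point from each block of a copy of $\kappa\text{-STONS}_{b+1}$. Every tuple of points from distinct blocks is cut out of $Z$. For $k=\lceil\kappa/2\rceil$, this gives $N_k(Z)\ge(\kappa b/2)^k$. Also $|Z|^2/T\le k\le|Z|/20$. Thus $\mathrm{SD}(\mathcal F,T)\ge\kappa b=\Omega(\sqrt{\kappa T})$, and Theorems 6 and 13 finish the proof. □

## 6 Applications

Dense sets have many traces, so counting traces bounds the sparse dimension. For random draws, the next theorem covers, up to constant factors, both the VC bound and the square-root term of the finite-class bound of [HLL00, Theorems 40 and 14]. Implied constants are again absolute.

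**Theorem 16.** *Let $p,L\ge1$. Suppose $\mathcal F$ has at most $e^L(en/p)^p$ traces on every set of $n\ge p$ points. Then*

$$\mathrm{RALC}(\mathcal F,T)=O\left(\sqrt{pT}+\sqrt{\frac{LT}{\ln(2+T/L)}}\right).$$

**Proof:** Let $g(\tau)=\sqrt{L\tau/\ln(2+\tau/L)}$. We claim that $\mathrm{SD}(\mathcal F,\tau)\le\sqrt{6p\tau}+4g(\tau)$. Let $Z$ be $k$-dense with $n=|Z|$ and $n^2\le k\tau$, and put $b=n/k\ge20$. If $k\le6p$, then $n\le\sqrt{6p\tau}$.

Suppose $k>6p$. There are at least $(n/2)^k/k!\ge(b/2)^k$ traces on $Z$. Since $(en/x)^x$ increases on $(0,n]$, and $6eb\le(b/2)^3$,

$$(b/2)^k\le e^L(6eb)^{k/6}\le e^L(b/2)^{k/2}.$$

As $b/2\ge\sqrt b$, it follows that $k\ln b\le4L$.

Put $u=\tau/L$. If $b^4\ge2+u$, then $n^2\le k\tau\le16g(\tau)^2$. Otherwise $u\ge1$ and $n=kb\le2L(2+u)^{1/4}$. This is again at most $4g(\tau)$, because $\sqrt{2+u}\,\ln(2+u)\le2+u\le4u$. The claim follows.

Finally, $\ln(2+u)\le(j+1)\ln(2+u/2^j)$ for all $u,j\ge0$. Hence $g(T/2^j)\le g(T)\sqrt{(j+1)2^{-j}}$, and the theorem follows from (4). □

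Let $\mathrm{HALF}_{r,N}$ be the class of halfspaces $\{x\in\mathbf R^N:v\cdot x\ge z\}$ for which $v$ has at most $r$ nonzero entries. Its Littlestone dimension is infinite, so the adversarial results give no useful bound. Its VC-dimension is of order $L=r\ln(eN/r)$, so the earlier bound for random draws is of order $\sqrt{LT}$. To determine the true order we use two earlier lower bounds.

**Lemma 17 ([HLL00, Corollaries 44 and 45]).** *Let $T\ge36k$. The class of halfspaces in $\mathbf R^{2k}$ has $\mathrm{RALC}$ at least $\frac5{72}\sqrt{kT}$ on $T$ trials. The same holds for $k\text{-STONS}_n$ if $4kn^2\ge T$.*

**Theorem 18.** *Let $2\le r\le N$, $L=r\ln(eN/r)$ and $T\ge36L$. Then*

$$\mathrm{RALC}(\mathrm{HALF}_{r,N},T)=\Theta\left(\sqrt{rT}+\sqrt{\frac{LT}{\ln(2+T/L)}}\right).$$

**Proof:** The class is a union of $\binom Nr\le e^L$ classes of VC-dimension $r+1$. By Sauer's lemma [Sau72], each has at most $(en/(r+1))^{r+1}$ traces on $n\ge r+1$ points. Theorem 16 gives the upper bound.

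Lemma 17 with $k=\lfloor r/2\rfloor$ gives the lower bound $\Omega(\sqrt{rT})$. For the second term, let $n=\lceil T/L\rceil\ge36$ and $q=\lfloor N/r\rfloor$. If $q<n$, then $L\le2r\ln n$, and the second term is at most $\sqrt{2rT}$.

Suppose $q\ge n$, and put $\ell=\lfloor\log_nq\rfloor$ and $k=r\ell$. Since $\ell\ge\frac12\log_nq$ and $L\le2r\ln q$, we have $L/(4\ln n)\le k\le L$.

We embed $k\text{-STONS}_n$. Split its blocks into $r$ groups of $\ell$. Each group has $n^\ell\le q$ ways of selecting one point per block, and we give each such selection its own coordinate. Map a point to the $0/1$ vector indicating which selections of its own group contain it. Each member of $k\text{-STONS}_n$ is then described by the condition that a certain sum of $r$ coordinates is at least $1$.

We have $36k\le T\le Ln\le4kn^2$. Lemma 17 therefore gives the lower bound $\Omega(\sqrt{LT/\ln n})$, and $n\le2+T/L$. □

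## 7 Conclusion

Helmbold, Littlestone and Long asked how far the trade-off between the two kinds of mistake can be exploited under random draws. Theorem 5 shows that it accounts for the whole cost of apple tasting, within a constant factor for polynomial rates and within a logarithmic factor always. The standard model algorithm needs only a false positive probability of at most $1/4$. Its sample size and false negative probability then determine the bound.

Two questions remain. The first concerns efficiency. CASCADE and RESAMPLE use their subroutines as black boxes, but our route from an arbitrary standard model algorithm to a filter passes through the sparse dimension and the one-inclusion graph. We do not know an efficient route with the same guarantee.

The second concerns the logarithmic gap. Theorem 8 shows that the standard cost cannot close it, but finer information about the standard model might. A first step would be to determine the coefficient of $\ln T$ in the second case of Theorem 13 within an absolute constant factor.
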